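\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vecV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
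\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ddt}{\tfrac{\td}{\td t}}
\newcommand{\xo}{{\xi^\circ}}
\newcommand{\Go}{\Gamma^\circ}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Equivariant Cascades and the Drift of Controllable Kinematic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many observers in robotics and navigation are built on a Lie group symmetry that the designer has to supply.
This paper shows that symmetry is forced by a quantitative property of the kinematics, the rate at which dead reckoning drifts in the worst case over all inputs.
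We consider smooth, complete and controllable systems that are linear in their inputs.
We prove that such a system has exponential drift unless it is a finite cascade of equivariant systems, each moving by rigid motions of a Euclidean space or by a compact group on a homogeneous space.
No Lie group action and no finite-dimensional Lie algebra is assumed.
The cascade is global, and it puts the system in the triangular form of the strapdown navigation equations.
On a compact state space the converse holds, there is a canonical cascade, and the drift along inputs of length $T$ grows like $T^d$, where $d+1$ is the least number of stages.
If the state space is compact and the output admits a bounded uniformly observable input, cascades are also exactly the systems for which white output noise can be averaged away, uniformly in the initial state, along every such input.
\end{abstract}

%===============================================================================
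\section{Introduction}\label{sec:intro}

An observer for a kinematic system integrates measured velocities and corrects the result with configuration measurements.
For attitude, pose and inertial navigation, two facts make this work well.
The integration error accumulates slowly, so that small corrections suffice, and the equations have Lie group structure, so that the error can be described globally.
The second fact has been studied in depth.
Mahony \textit{et al.}~\cite{MHP} used it to design complementary filters on the rotation group, and Bonnabel \textit{et al.}~\cite{BMR} developed symmetry-preserving observers.
Lageman \textit{et al.}~\cite{LTM} identified the role of errors that remain constant in the absence of correction, and Barrau and Bonnabel \cite{BB} proved local stability of the invariant extended Kalman filter for group affine systems.
Mahony, Hamel and Trumpf \cite{MHT} set out a design program for all kinematic systems on homogeneous spaces, based on an input extension and an invariant error.
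It underlies the equivariant filter \cite{EqF} and its application to navigation with sensor biases \cite{Fornasier}.

In that program the symmetry is chosen by the designer.
Since the input extension makes any system equivariant under any transitive group, equivariance alone does not say which systems have a symmetry adapted to their kinematics.
Nor does it say whether a system without one could behave as well as the standard examples.
The closest answer we know is due to van Goor and Mahony \cite{Sync}.
They show that a controllable system has a finite-dimensional model with an exactly constant error if and only if its vector fields come from a Lie group action.
That class omits attitude kinematics with a gyroscope bias, whose vector fields generate an infinite-dimensional Lie algebra.
Cascade decompositions were obtained by Krener \cite{Krener} from the ideal structure of the system's Lie algebra, and by Grizzle and Marcus \cite{GM} from a given symmetry.
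Welde \textit{et al.}~\cite{Welde} have recently proposed a weaker notion of symmetry.
All of these works start from an exact algebraic property.

Related questions arise in dynamical systems.
Furstenberg \cite{Furstenberg} showed that a minimal action on a compact metric space is a tower of isometric extensions if it is distal, that is, if distinct points never come arbitrarily close.
Rees \cite{Rees} and Ihrig and McMahon \cite{IM} refined this for manifolds and other finite-dimensional spaces.
Distality concerns finite errors and does not in general follow from bounds on the linearisation.
For example, the horocycle flow of a compact hyperbolic surface has derivatives of quadratic growth and is not distal.
Conditions on Lyapunov exponents and derivative growth are known to give structure for linear cocycles over accessible partially hyperbolic maps \cite{KS} and for actions of higher rank lattices \cite{BFH}.
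For a single diffeomorphism, the growth of derivatives can be very irregular \cite{PS}.

This paper shows that, for controllable systems, slow accumulation of error implies Lie group structure.
The systems considered are smooth, complete, controllable and linear in the input, on a manifold of dimension $n$.
The main results are:
\begin{itemize}
\item
If the worst-case drift is not exponential, the system is globally a cascade of at most $n$ stages.
Each stage moves by rigid motions of a Euclidean space, or by a compact group on a homogeneous space, with a group velocity that depends only on the input and the earlier stages (Theorem~\ref{th:structure}).

\item
On a compact manifold this structure is equivalent to slow drift, and to all closed manoeuvres having Floquet multipliers of modulus one.
There is then a canonical shortest cascade.
If it has $d+1$ stages, the drift grows like $T^d$.
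Thus no fractional or intermediate rates occur (Theorem~\ref{th:compact}).

\item
On a compact manifold, consider an output corrupted by white noise that admits a bounded uniformly observable input.
The minimax error in the current state tends to zero along every such input if and only if the system is a cascade of this kind (Theorem~\ref{th:noise}).
The necessity holds against all estimators, of any dimension or architecture.
\end{itemize}
The symmetry obtained acts stage by stage, and we do not claim that a single finite-dimensional group carries the whole system.
On a non-compact manifold a cascade can have fast drift, and we prove a converse there only for polynomial coefficients.

Section~\ref{sec:notation} fixes notation and lists the classical results used.
Section~\ref{sec:kinematic} defines drift and cascades.
Section~\ref{sec:cascades} proves the structure theorem, Section~\ref{sec:compact} treats compact state spaces, and Section~\ref{sec:observer} treats observers.

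\subsection{Outline of the construction}\label{sub:outline}

The starting point is to apply the input extension and invariant error of \cite{MHT} with the group $\Gamma$ generated by the system's own flows in place of a chosen symmetry.
This group is usually infinite-dimensional.
Finite-dimensional groups are extracted from it as follows.
\begin{enumerate}
\item
Measure drift by the growth of the extended inputs at one point (Def.~\ref{def:drift}).
Slow drift makes every closed manoeuvre neutral (Lemma~\ref{lem:neutral}).
\item
Collect the error directions that stay bounded under all closed manoeuvres.
They form a non-zero integrable distribution (Lemma~\ref{lem:integrable}).
\item
Pass to the closure of a leaf.
It is a fibre of a quotient system (Lemma~\ref{lem:block}), and the extended inputs tangent to it restrict to a finite-dimensional Lie algebra (Lemma~\ref{lem:lie}).
\item
Show that a smallest fibre is compact or Euclidean and is moved isometrically (Prop.~\ref{prop:minimal}).
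\item
Repeat on the quotient, which again has slow drift.
\end{enumerate}

%===============================================================================
\section{Notation and Preliminaries}\label{sec:notation}

Manifolds are smooth, Hausdorff, second countable and without boundary, and vector fields are smooth.
A diffeomorphism $\gamma$ acts on vector fields by $\gamma_* X = \td\gamma\, X\circ\gamma^{-1}$.
The flow of $X$ is written $\ee^{sX}$, and the sign of the bracket is fixed by $[X,Y] = \frac{\td}{\td s}\big|_{0}(\ee^{sX})_*Y$.
Groups act on the left.
The isometry group of $\R^m$ is $\bE(m)$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

Besides textbook Lie theory, we use the following results.
\begin{itemize}
\item[(R1)] \emph{Orbit theorem} \cite{Sussmann}.
If the flows of a family of complete vector fields generate a transitive group, then the images of the family under that group span every tangent space.

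\item[(R2)] \emph{Nagumo's theorem} \cite{Nagumo}.
Let $F$ be a closed set.
Suppose that at each $\xi\in F$ one has, in a chart, $X(\xi)=\lim(\xi_j-\xi)/s_j$ with $\xi_j\in F$ and $s_j\downarrow0$.
Then the forward flow of $X$ preserves $F$.

\item[(R3)] \emph{Godement's criterion} \cite{Serre}.
If an equivalence relation is a closed embedded submanifold of $\calM\times\calM$ whose first projection is a submersion, then the quotient is a manifold and the quotient map is a submersion.

\item[(R4)] \emph{H\"ormander's estimate} \cite{Hormander}.
Let $P=\sum_{i=1}^m X_i^2+X_0$, where $X_1,\dots,X_m$ and their brackets span the tangent spaces of a neighbourhood $O$ of $\xi$.
There are $C$ and $N$ such that $|\td u(\xi)|\le C\sum_{k=0}^N\|P^ku\|_{L^2(O)}$ for all smooth $u$.
(Iterate the subelliptic estimate and apply the Sobolev embedding.)

\item[(R5)] \emph{Palais' theorem} \cite{Palais}.
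A finite-dimensional Lie algebra of complete vector fields integrates to an action of the corresponding simply connected Lie group.

\item[(R6)] \emph{Auslander's theorem} \cite[Th.~8.24]{Raghunathan}.
Let $\bA$ be a closed connected solvable normal subgroup of a Lie group $\bG$, and let $\bH\subset\bG$ be a discrete subgroup.
Then the closure of the image of $\bH$ in $\bG/\bA$ has solvable identity component.
\end{itemize}

Let $W\neq0$ be a finite-dimensional real vector space.
A semigroup $L\subset\mathbf{GL}(W)$ containing the identity is \emph{neutral} if every eigenvalue of every element has modulus one.
Let $\calA=\spn L$.
The radical of this algebra is the nilpotent ideal $J=\{a\in\calA \;|\; \tr(ab)=0 \text{ for all } b\in\calA\}$.
The \emph{depth} of $L$ is the least $d\ge0$ with $J^{d+1}=0$.
The subspaces $W_k=\{w \;|\; J^kw=0\}$ form an invariant flag
\[
0=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_{d+1}=W .
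\]
Part (i) of the next lemma is the classical description of distal linear groups \cite{CG}.
Part (iii) uses the standard device of making a cocycle harmonic.

\begin{lemma}\label{lem:linear}
Let $L$ be neutral, of depth $d$.
\begin{itemize}
\item[(i)] The space $W_k/W_{k-1}$ has an invariant inner product, and it is the set of vectors of $W/W_{k-1}$ with bounded orbit.
\item[(ii)] If $L$ preserves a lattice $Z$ that spans $W$, then $W_1$ is spanned by $W_1\cap Z$.
\item[(iii)] If $L$ is a group, there is a finite set $S\subset L$ with $\max_{g\in S^T}\|g\|\ge cT^d$ for all integers $T\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $|\tr(gh)|\le\dim W$ for $g,h\in L$, the image of $L$ in $\calA/J$ is bounded.
Hence $L$ acts on $W_k/W_{k-1}$ by a bounded semigroup with determinants $\pm1$.
Its closure is a compact semigroup of invertible maps, hence a compact group, and so preserves an inner product.
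Conversely, the same argument shows that $L$ acts orthogonally on the space of bounded vectors of $W/W_{k-1}$.
That module is completely reducible, so $J$ annihilates it.

(ii) In a basis of $Z$, the algebra $\calA$ is spanned by integer matrices.
Thus $J$ and $W_1$ are defined by rational equations.

(iii) We may assume $d\ge1$.
By Wedderburn's theorem $\calA/J^2=\calA_0\oplus N$, where $\calA_0$ is a subalgebra and $N=J/J^2$.
Write the class of $g\in L$ as $(1+b(g))\bar g$ with $\bar g\in\calA_0$ and $b(g)\in N$.
The elements $\bar g$ form a bounded group, so $\rho(g)j=\bar gj\bar g^{-1}$ is orthogonal for some inner product on $N$.
One has
\begin{equation}\label{eq:cocycle}
b(gh)=b(g)+\rho(g)b(h).
\end{equation}
Choose a finite set $S=S^{-1}\ni1$ such that every triple $(g,\rho(g),b(g))$ is an affine combination of those with $g\in S$.
Conjugating $\calA_0$ by $1+j$, with $j\in N$, replaces $b(g)$ by $b(g)+\rho(g)j-j$ and preserves this property.
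Make this change with $j$ chosen to minimise $\sum_{s\in S}|b(s)+\rho(s)j-j|^2$.
Stationarity, together with $\rho(s)^{-1}b(s)=-b(s^{-1})$, then gives $\sum_{s\in S}b(s)=0$.

Let $N_0=\spn b(S)=\spn b(L)$, which is $\rho$-invariant by \eqref{eq:cocycle}.
The vectors $b(s)$ span $N_0$ and sum to zero, so $\max_{s}\langle u,b(s)\rangle\ge c$ for every unit vector $u\in N_0$.
By \eqref{eq:cocycle}, for every $g$ there is $s\in S$ with $\langle u,b(gs)\rangle\ge\langle u,b(g)\rangle+c$.
The convex hull of $b(S^T)$ therefore contains the ball of radius $cT$ in $N_0$.

Let $B_T\subset\calA$ be the convex hull of $\pm S^T$.
Then $B_1$ is a neighbourhood of zero and $B_TB_{T'}\subset B_{T+T'}$.
Modulo $J^2$, one has $b(g)=g\bar g^{-1}-1\in CB_{T+1}$ for $g\in S^T$.
Since $L$ spans $\calA$, the products $N_0\calA_0$ span $N$.
So the image of $B_{T+2}$ contains a ball of radius $cT$ in $N$.
Choose $j_1,\dots,j_d\in J$ with non-zero product, and elements of $B_{T+2}$ congruent to $cTj_i$ modulo $J^2$.
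As $J^{d+1}=0$, their product is exactly $(cT)^dj_1\cdots j_d$.
It lies in $B_{d(T+2)}$, and the claim follows.
\end{proof}

%===============================================================================
\section{Kinematic Systems and Drift}\label{sec:kinematic}

This section defines the quantitative property and the structural property that the paper relates.

\subsection{Drift}

Let $\calM$ be a connected manifold of dimension $n\ge1$, and let $\vecV$ be a finite-dimensional normed space.
As in \cite{MHT}, a \emph{linear system function} is a linear map $v\mapsto f_v$ from $\vecV$ to the vector fields on $\calM$.
It defines the system
\begin{equation}\label{eq:system}
\dot\xi=f_{v(t)}(\xi).
\end{equation}
An affine term is included by multiplying it by an additional input $u_0$.
Inputs are piecewise constant, and the \emph{length} of an input is $\int|v(t)|\,\td t$.

\begin{assumption}\label{ass:standing}
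The system is \emph{complete}, meaning that every $f_v$ is complete.
It is \emph{controllable}, meaning that the group $\Gamma$ generated by the diffeomorphisms $\ee^{f_v}$ is transitive on $\calM$.
\end{assumption}

This assumption holds throughout the paper.
Write $\Gamma(T)$ for the set of flows of inputs of length at most $T$.
Then $\Gamma(T)^{-1}=\Gamma(T)$ and $\Gamma(T)\Gamma(T')=\Gamma(T+T')$.
Fix an origin $\xo\in\calM$, with stabiliser $\Go\subset\Gamma$.
A \emph{closed manoeuvre} is an input of finite duration whose flow $\gamma$ fixes $\xo$.
Its \emph{multipliers} are the eigenvalues of $\td\gamma$ on $\tT_\xo\calM$.

The input extension of \cite{MHT}, formed with the group $\Gamma$, is
\[
\calV=\spn\{\gamma_*f_v \;|\; \gamma\in\Gamma,\ v\in\vecV\}.
\]
By (R1) it spans every tangent space.
Let $\gamma_t$ be the flow of a measured input $v$, and let the true state be driven by $v+u$.
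The invariant error $e=\gamma_t^{-1}(\xi)$ then satisfies $\dot e=((\gamma_t^{-1})_*f_u)(e)$.
The size of the extended inputs is therefore the gain from velocity error to dead-reckoning error.

\begin{definition}\label{def:drift}
Fix a norm on $\tT_\xo\calM$.
The \emph{drift} of \eqref{eq:system} is the non-decreasing function
\[
\delta(T)=\sup\{\,|(\gamma_*f_u)(\xo)| \;:\; \gamma\in\Gamma(T),\ |u|\le1\,\}\in(0,\infty].
\]
It is \emph{exponential} if $\delta(T)\ge\exp(cT)$ for some $c>0$ and all large $T$, and \emph{slow} otherwise.
\end{definition}

The definition needs no coordinates and no metric on $\calM$.
Moving the origin changes $\delta$ by at most a constant factor and a constant shift of $T$, so the distinction is intrinsic.

\begin{remark}
The supremum runs over all inputs of the model $f$.
When velocity sensors are redundant or inputs are constrained, some of these may not be physically realisable.
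Theorem~\ref{th:compact} shows that on a compact manifold it suffices to test a spanning set of input values that retains controllability.
\end{remark}

\subsection{Cascades and strapdown form}

\begin{definition}\label{def:cascade}
Let $\pi:\calM\to\calB$ be a fibre bundle with connected fibre $F$ of positive dimension, whose structure group $\bK$ acts effectively and transitively on $F$.
Suppose that either $\bK$ is a compact Lie group, or $F=\R^m$ and $\bK=\bE(m)$.
The bundle is an \emph{equivariant stage} if, in its bundle charts $(b,z)$, the system reads
\begin{equation}\label{eq:stage}
\dot b=\bar f_v(b),\qquad \dot z=\Lambda(b,v)\cdot z .
\end{equation}
Here $\bar f$ is a linear system function on $\calB$, and $\Lambda$ is smooth, linear in $v$, and takes values in the Lie algebra of $\bK$.
The system is an \emph{equivariant cascade} if there is a sequence of stages $\calM=\calM_r\to\dots\to\calM_1\to\calM_0$ in which $\calM_0$ is a point.
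\end{definition}

In the language of \cite{MHT}, $\Lambda$ is a lift that is independent of the state $z$ of its own stage.
With the earlier stages regarded as inputs, each stage is a fundamental system in the sense of \cite{Sync}.

\begin{definition}\label{def:strapdown}
A \emph{strapdown form} with $r$ components is a closed embedding $x=(x_1,\dots,x_r):\calM\to\R^{N_1}\times\dots\times\R^{N_r}$ such that, along all trajectories,
\begin{equation}\label{eq:strapdown}
\dot x_k=\Omega_k(x_{<k},v)\,x_k+a_k(x_{<k},v),\qquad \Omega_k^\top=-\Omega_k .
\end{equation}
Here $x_{<k}=(x_1,\dots,x_{k-1})$, and $\Omega_k$, $a_k$ are smooth on the ambient space and linear in $v$.
\end{definition}

The name comes from inertial navigation with gyroscope and accelerometer biases $b=(b_\omega,b_a)$,
\[
\dot b=\tau,\qquad \dot R=R(\omega-u_0b_\omega)^\times,\qquad \dot q=R(a-u_0b_a)+u_0g,\qquad \dot p=u_0q .
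\]
The states $R$, $q$ and $p$ are attitude, velocity and position, $g$ is gravity, and the input is $(\tau,\omega,a,u_0)$.
This is a strapdown form with four components and polynomial coefficients.

\begin{lemma}\label{lem:embedding}
An equivariant cascade with $r$ stages has a strapdown form with $r$ components.
\end{lemma}

\begin{proof}
By induction it suffices to add one component for a stage $\calM\to\calB$.
There is a closed embedding $F\to\R^m$ that is equivariant for a homomorphism $\bK\to\bE(m)$.
In the compact case this is the Mostow--Palais embedding, and in the Euclidean case it is the identity.
The associated bundle $\calE\to\calB$ with fibre $\R^m$ contains $\calM$ as a closed submanifold, and \eqref{eq:stage} extends the system to $\calE$.

Take a smooth section of $\calE$ as origin.
This makes $\calE$ a Euclidean vector bundle, which embeds isometrically in some $\calB\times\R^N$.
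Let $x_r$ be the coordinate in $\R^N$, and let $\Pi(b)$ be the orthogonal projection onto the fibre $\calE_b$.
On $\calE_b$ one has $\dot x_r=S(b,v)x_r+a_r(b,v)$, for unique smooth coefficients with $S=S\Pi$.
The flows preserve distances within fibres, so $\Pi S$ is skew.
Therefore $\Omega_r=S-S^\top(I-\Pi)$ is skew and agrees with $S$ on $\calE_b$.
Finally, $\Omega_r$ and $a_r$ extend from the closed submanifold $x_{<r}(\calB)$ to the ambient space.
\end{proof}

\begin{lemma}\label{lem:growth}
Suppose the system has a strapdown form with $r$ components.
\begin{itemize}
\item[(i)] Let $\calM$ be compact.
For two trajectories with the same input, the distances $\rho_k=|x_k(\xi)-x_k(\xi')|$ satisfy, almost everywhere,
\begin{equation}\label{eq:triangular}
|\dot\rho_k|\le C|v|\sum_{j<k}\rho_j .
\end{equation}
Moreover $\sup_\calM\|\td\gamma\|\le C(1+T)^{r-1}$ for $\gamma\in\Gamma(T)$, and $\delta(T)\le C(1+T)^{r-1}$.
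\item[(ii)] For any $\calM$, if all $\Omega_k$ and $a_k$ are polynomial then $\delta$ is bounded by a polynomial.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Subtract the two copies of \eqref{eq:strapdown}.
The term $\Omega_k(x_k-x_k')$ does not change the norm, and the other terms are Lipschitz in $x_{<k}$.
This gives \eqref{eq:triangular}.
The components of a solution of the linearised equation obey the same inequality, and successive integration gives the bounds.

(ii) Reparametrise so that $|v|=1$.
Since $\big|\ddt|x_k|\big|\le|a_k|$, trajectories of length at most $T$ through $\xo$ stay in a ball of radius polynomial in $T$.
On that ball the linearised form of \eqref{eq:triangular} holds with $C$ polynomial in $T$.
The vector $(\gamma_*f_u)(\xo)$ is the transport of $f_u(\gamma^{-1}\xo)$ along such a trajectory.
\end{proof}

%===============================================================================
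\section{Equivariant Cascades}\label{sec:cascades}

This section carries out the steps of \S\ref{sub:outline}.
The drift hypothesis enters only through the following lemma.

\begin{lemma}\label{lem:neutral}
Suppose the drift is slow.
Let $\gamma\in\Gamma$ preserve a set $F\subset\calM$, and let $W$ be a finite-dimensional $\gamma_*$-invariant space of restrictions $X|_F$ with $X\in\calV$.
Then every eigenvalue of $\gamma_*$ on $W$ has modulus one.
In particular, $\Go$ is neutral on $\tT_\xo\calM$.
\end{lemma}

\begin{proof}
Let $X\in\calV$ and $\xi=\sigma^{-1}\xo$ with $\sigma\in\Gamma$.
Then $\td\sigma\,(\gamma_*^kX)(\xi)=((\sigma\gamma^k)_*X)(\xo)$, so $|(\gamma^k_*X)(\xi)|\le C\delta(Ck)$ for all $k\ge1$.
Evaluation at finitely many points defines a norm on $W$, and hence $\|\gamma_*^k\|\le C\delta(Ck)$ on $W$.
An eigenvalue of modulus greater than one would make the monotone function $\delta$ exponential.
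The same applies to $\gamma^{-1}$.
For the last claim take $F=\{\xo\}$.
\end{proof}

\subsection{Blocks and quotient systems}

An \emph{admissible family} is a family of diffeomorphisms
\[
\Phi_t=\ee^{a_1(t)X_1}\cdots\ee^{a_m(t)X_m}\in\Gamma ,
\]
defined for $t$ near zero in a Euclidean space.
Each $X_i$ has the form $\gamma_*f_v$, and each $a_i$ is smooth with $a_i(0)=0$.
Products, inverses and smooth reparametrisations fixing zero are again admissible.
For every $t$ and every direction $w$, the velocity $(\partial_w\Phi_t)\circ\Phi_t^{-1}$ lies in $\calV$.
Every element of $\calV$ is the velocity at $t=0$ of some admissible family.

By (R1), each point $\xi$ has an admissible family for which $t\mapsto\Phi_t\xi$ is a chart.
We call it a \emph{chart family} at $\xi$.
Chart families show that a $\Go$-invariant subspace of $\tT_\xo\calM$ extends to a smooth $\Gamma$-invariant distribution.
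The same holds for invariant inner products and densities on such subspaces and their quotients.

\begin{definition}
A \emph{block} is a closed set $F\ni\xo$ such that $\gamma F=F$ whenever $\gamma\in\Gamma$ and $\gamma F$ meets $F$.
Its stabiliser is denoted $\Gamma_F$.
\end{definition}

The group $\Gamma_F$ contains $\Go$ and is transitive on $F$.
The connected component of $\xo$ in a block is again a block.
The next proof adapts that of the closed subgroup theorem; see \cite{RSS} for a related result on smoothly homogeneous sets.

\begin{lemma}\label{lem:block}
A block $F$ is an embedded submanifold, and its translates are the fibres of a surjective submersion $\pi:\calM\to\calB$.
The system projects to a complete controllable system on $\calB$, whose drift is at most $C\delta$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a chart family at $\xo$, and let $X_w$ be its initial velocity in the direction $w\in\R^n$.
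Call $w$ a limit direction if $w=\lim t_j/|t_j|$, where $t_j\to0$ and $\Phi_{t_j}\xo\in F$.
In that case $\Phi_{t_j}^{\pm1}F=F$.
By (R2) applied to $\pm X_w$, the local flow of $X_w$ preserves $F$ in both time directions.

Choose limit directions $w_1,\dots,w_m$ forming a basis of the span of all limit directions, and let $Q$ be a complementary subspace.
The map
\[
(s,t)\mapsto\ee^{s_1X_{w_1}}\cdots\ee^{s_mX_{w_m}}\Phi_t\xo,\qquad (s,t)\in\R^m\times Q,
\]
is a chart near $\xo$.
Its value lies in $F$ exactly when $\Phi_t\xo\in F$.
For small $t$ this forces $t=0$, because $Q$ contains no limit direction.
Thus $F$ is a submanifold near $\xo$, and by transitivity everywhere.

Let $R=\bigcup_\gamma\gamma F\times\gamma F$, an equivalence relation.
Let $O$ and $O'$ be the domain and image of the chart $t\mapsto\Phi_t\xo$.
The diffeomorphism $(t,\zeta)\mapsto(\Phi_t\xo,\Phi_t\zeta)$ from $O\times\calM$ to $O'\times\calM$ carries $O\times F$ onto $R\cap(O'\times\calM)$.
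The translates of $O'\times\calM$ cover $\calM\times\calM$, so (R3) applies.
The flows permute the fibres and descend to $\calB$.
The extended inputs project under $\td\pi$, which gives the bound on the drift.
\end{proof}

The following observation comes from Molino's theory of transversally complete foliations \cite{Molino}.

\begin{lemma}\label{lem:closure}
For a $\Gamma$-invariant foliation of $\calM$, the closure of the leaf through $\xo$ is a connected block.
\end{lemma}

\begin{proof}
Write $\calL_\xi$ for the leaf through $\xi$.
Its closure is a union of leaves.
Let $\zeta\in\overline{\calL_\xi}$, and let $\Phi$ be a chart family at $\zeta$.
There are $t_j\to0$ with $\Phi_{t_j}\zeta\in\calL_\xi$.
Then $\Phi_{t_j}^{-1}\xi\in\calL_\zeta$, so $\xi\in\overline{\calL_\zeta}$.
The leaf closures therefore partition $\calM$, and $\Gamma$ permutes them.
\end{proof}

\begin{lemma}\label{lem:stage}
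Let $F$ be a connected block of positive dimension with a $\Gamma_F$-invariant Riemannian metric.
If $F$ is compact or isometric to a Euclidean space, then $\pi:\calM\to\calB$ is an equivariant stage.
\end{lemma}

\begin{proof}
Let $\bK$ be the isometry group of $F$.
It is a compact Lie group or $\bE(m)$.
Choose an admissible family for which $t\mapsto\pi(\Phi_t\xo)$ is a chart of $\calB$.
The maps $(t,z)\mapsto\gamma\Phi_tz$, for $\gamma\in\Gamma$, are local trivialisations covering $\calM$.
Read in any two of them, an element of $\Gamma$ acts between fibres by an element of $\Gamma_F$, and hence of $\bK$.
For the identity, this shows that the transition functions take values in $\bK$.
For $\ee^{sf_v}$, differentiation at $s=0$ gives \eqref{eq:stage}.
\end{proof}

\subsection{The bounded distribution}

Suppose the drift is slow.
By Lemmas~\ref{lem:neutral} and~\ref{lem:linear}, the action of $\Go$ on $\tT_\xo\calM$ defines a flag of invariant distributions
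\begin{equation}\label{eq:flag}
0=D_0\subsetneq D_1\subsetneq\dots\subsetneq D_{d+1}=\tT\calM ,
\end{equation}
with invariant metrics on the quotients $D_k/D_{k-1}$.
We call $d$ the \emph{depth} of the system and $D=D_1$ its \emph{bounded distribution}.
The idea of controlling isometries through a sub-Laplacian, used next, is taken from Capogna and Le Donne \cite{CL}.

\begin{lemma}\label{lem:integrable}
If the drift is slow, the bounded distribution is integrable.
\end{lemma}

\begin{proof}
Let $\hat D$ be spanned by the local sections of $D$ and their iterated brackets.
It is invariant, so it has constant rank and is integrable.
Let $\calL$ be its leaf through $\xo$.
By neutrality, $\Go$ acts on $\hat D_\xo$ with determinant $\pm1$.
Hence $\hat D$ carries an invariant positive density $\mu$.

On $\calL$ define $Pu=\operatorname{div}_\mu\big(\sum_i(X_iu)X_i\big)$, where the $X_i$ form any local orthonormal frame of $D$.
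This operator commutes with $\Go$ and satisfies the hypothesis of (R4).
With $N$ as in (R4), set
\[
\|w\|=\sup\Big\{|\td u(w)| \;:\; u\in C_c^\infty(\calL),\ \sum_{k=0}^N\|P^ku\|_{L^2(\calL,\mu)}\le1\Big\},\qquad w\in\hat D_\xo .
\]
The supremum is finite by (R4), and it is positive for $w\neq0$.
It is therefore a $\Go$-invariant norm.
Every vector of $\hat D_\xo$ has a bounded orbit, so $\hat D=D$.
\end{proof}

For a block $F$, the distribution $D\cap\ker\td\pi$ is invariant, and so has constant rank and is integrable.

\begin{lemma}\label{lem:lie}
Suppose the drift is slow.
Let $F$ be a connected block in which the leaf $\calL$ of $D\cap\ker\td\pi$ through $\xo$ is dense.
Then
\[
\fg=\{X|_F \;|\; X\in\calV,\ X(\xo)\in\tT_\xo F\}
\]
is a finite-dimensional Lie algebra of complete vector fields on $F$ that spans every tangent space of $F$.
Its flows are restrictions of elements of $\Gamma_F$, and $\Gamma_F$ acts neutrally on $\fg$.
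\end{lemma}

\begin{proof}
Every $X\in\calV$ projects to $\calB$.
So if $X$ is tangent to $F$ at one point, it is tangent at all points of $F$.
It follows that $\fg$ is $\Gamma_F$-invariant and spans the tangent spaces of $F$.

Every $X\in\calV$ also preserves the foliation and its leafwise metric, since these are linear conditions on $X$.
In a foliation chart, the transverse components of $X$ are thus constant on plaques.
If $X(\xo)$ is tangent to $\calL$, then $X$ is tangent along $\calL$ and restricts to a Killing field of $\calL$.
By density, this restriction determines $X|_F$.
Killing fields of a connected manifold form a finite-dimensional space, so $\dim\fg<\infty$.
Neutrality now follows from Lemma~\ref{lem:neutral}.

Take $X\in\calV$ tangent to $F$, and an admissible family $\Psi_s$ with initial velocity $X$.
With $\Phi$ as in the proof of Lemma~\ref{lem:stage}, define $t(s)$ by $\pi(\Phi_{t(s)}\xo)=\pi(\Psi_s\xo)$.
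Then $t'(0)=0$, so $\Phi_{t(s)}^{-1}\Psi_s$ is an admissible family in $\Gamma_F$ with initial velocity $X$.
Multiplying such families for a basis of $\fg$ gives an admissible family $\Theta_t$ in $\Gamma_F$, with $t\in\R^{\dim\fg}$.
Its velocity map
\[
\omega_t(w)=\big((\partial_w\Theta_t)\circ\Theta_t^{-1}\big)\big|_F
\]
takes values in $\fg$, is smooth in $t$, and is an isomorphism for small $t$.
Given $Y\in\fg$, solve $\omega_{t}(t')=Y$ with $t(0)=0$.
For small $s$, the map $\Theta_{t(s)}|_F$ is the flow of $Y$ on all of $F$.
Hence $Y$ is complete and its flow comes from $\Gamma_F$.
That flow preserves $\fg$, and differentiation shows that $\fg$ is closed under brackets.
\end{proof}

\subsection{The structure theorem}

The next proof separates a semisimple and an abelian case, as in the classical analysis of primitive group actions.
Here only closed blocks are excluded, so subgroups with dense orbits must also be dealt with.

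\begin{proposition}\label{prop:minimal}
Suppose the drift is slow, and let $F$ be a connected block of least positive dimension.
Then $F$ has a $\Gamma_F$-invariant Riemannian metric in which it is compact or isometric to a Euclidean space.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:linear}, the invariant subspace $\tT_\xo F$ contains a non-zero bounded vector.
So $D\cap\ker\td\pi\neq0$.
By Lemma~\ref{lem:closure} and minimality, its leaf through $\xo$ is dense in $F$.
Lemma~\ref{lem:lie} and (R5) give a simply connected Lie group $\bG$, with Lie algebra $\fg$, acting transitively on $F$.
Let $\bH$ be the stabiliser of $\xo$, with Lie algebra $\fh$.
An ideal of $\fg$ contained in $\fh$ consists of fields that vanish everywhere, and so is zero.

Each $\sigma\in\Go$ induces an automorphism $\alpha_\sigma$ of $\bG$, with $\sigma(g\xo)=\alpha_\sigma(g)\xo$.
These automorphisms preserve $\bH$ and include the conjugations by $\bH$.
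Call a subgroup \emph{stable} if they all preserve it.
Minimality has the following consequence.
\begin{equation}\label{eq:primitive}
\text{A closed stable subgroup $\bQ\supset\bH$ with $\dim\bQ>\dim\bH$ is equal to $\bG$.}
\end{equation}
Indeed, $\bQ\xo$ is closed.
Suppose $\gamma q\xo=q'\xo$ with $\gamma\in\Gamma$ and $q,q'\in\bQ$.
Then $\gamma\in\Gamma_F$, and $q'^{-1}\gamma q$ acts on $F$ as an element of $\Go$, so $\gamma$ preserves $\bQ\xo$.
Thus $\bQ\xo$ is a block of positive dimension, and its component through $\xo$ must be $F$.

\emph{Step 1: the semisimple case.}
Suppose $\fg$ is semisimple.
By neutrality every $\ad X$ has imaginary eigenvalues.
The Killing form is then negative semidefinite and non-degenerate, hence negative definite.
By Weyl's theorem $\bG$ is compact, and so is $F$.
The group $\Go$ preserves the Killing form, and hence an inner product on $\tT_\xo F=\fg/\fh$.
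This gives the invariant metric.

\emph{Step 2: an abelian ideal.}
Otherwise, the last non-zero term in the derived series of the radical of $\fg$ is a $\Gamma_F$-invariant abelian ideal.
Let $\fa$ be a minimal non-zero $\Gamma_F$-invariant subspace of it.
Then $\fa$ is an abelian ideal.
Since it is irreducible, Lemma~\ref{lem:linear}(i) gives it a $\Gamma_F$-invariant inner product.
Connected normal Lie subgroups of a simply connected group are closed and simply connected, so $\bA=\exp\fa$ is a closed vector subgroup.
As $\fa\not\subset\fh$, property \eqref{eq:primitive} gives
\begin{equation}\label{eq:dense}
\overline{\bA\bH}=\bG .
\end{equation}
Any subspace of $\fg$ invariant under $\Ad\bA$ and $\Ad\bH$ is therefore an ideal.
This applies to $\fh+\fa$ and to $\{Y\in\fh \;|\; [Y,\fa]=0\}$.
The latter is consequently zero.
So $\fh\cap\fa=0$, and $\fh$ acts faithfully on $\fa$ by skew maps.

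\emph{Step 3: if $\fh\neq0$, then $\bA$ is transitive.}
The normaliser of $\fh$ is closed and stable, contains $\bH$, and is not $\bG$.
By \eqref{eq:primitive} its Lie algebra is $\fh$.
That is, no non-zero vector of $\fg/\fh$ is annihilated by $\fh$.

Let $Y_i$ be an orthonormal basis of $\fh$ for the invariant inner product $-\tr_\fa(\ad Y\ad Y')$.
The Casimir operator $\kappa=\sum_i(\ad Y_i)^2$ on $\fg/\fh$ commutes with $\fh$.
It is injective on $\fa\subset\fg/\fh$, because $\langle\kappa X,X\rangle=-\sum_i|[Y_i,X]|^2$ there.
Since $\fh+\fa$ is an ideal, $\fh$ maps $\fg/\fh$ into $\fa$.
It therefore maps $\ker\kappa$ into $\ker\kappa\cap\fa=0$, and so $\ker\kappa=0$.
Thus $\kappa$ is surjective with image in $\fa$.
Hence $\fg=\fh+\fa$, and $\bA$ is transitive.

\emph{Step 4: if $\fh=0$, then $\bG$ is abelian.}
Now $\bH$ is discrete.
By (R6) and \eqref{eq:dense}, $\bG/\bA$ is solvable, and so is $\bG$.
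Its commutator subgroup $\bN$ is closed, simply connected and nilpotent.

Suppose $\bH$ is not abelian.
Then $\bH\cap\bN$ is a non-trivial nilpotent group, with non-trivial centre $Z_0$.
The logarithms in $\bN$ of the elements of $Z_0$ commute.
So $\bU=\exp(\spn\log Z_0)$ is a stable vector subgroup of positive dimension, and $\bU/Z_0$ is compact.
The subgroup $\bU\bH$ is the product of a compact set with $\bH$, hence closed, and \eqref{eq:primitive} gives $\bU\bH=\bG$.
Since $\bH$ is countable, $\bU=\bG$.
Then $\bG$ is abelian, a contradiction.

So $\bH$ is abelian, and by \eqref{eq:dense} so is $\bG/\bA$.
If $\bG=\bA$ the step is complete.
Otherwise the commuting operators $\Ad_h-I$, for $h\in\bH$, all map $\fg$ into the proper subspace $\fa$.
By the Fitting decomposition their joint generalised kernel is non-zero, so they have a common non-zero null vector.
The centraliser of $\bH$ thus has positive dimension, and it equals $\bG$ by \eqref{eq:primitive}.
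Hence $\bA\bH$ is abelian, and so is its closure $\bG$.

\emph{Step 5: conclusion.}
Put $\ft=\fa$ in the case of Step 3, and $\ft=\fg$ in the case of Step 4.
Then $F=\ft/Z$ for a discrete subgroup $Z$, and $\Gamma_F$ acts by affine maps.
An invariant subspace spanned by elements of $Z$ projects to a compact connected block.
By minimality, any such subspace is $0$ or $\ft$.
In particular, $Z=0$ or $Z$ spans $\ft$.

If $Z=0$, then \eqref{eq:dense} forces $\ft=\fa$, and the inner product of Step 2 makes $F$ a Euclidean space.
If $Z$ spans $\ft$, then $F$ is a torus.
By Lemma~\ref{lem:linear}(ii) the bounded vectors of $\ft$ form a non-zero invariant subspace spanned by elements of $Z$.
This subspace is all of $\ft$, and $F$ has an invariant flat metric.
\end{proof}

\begin{theorem}\label{th:structure}
Consider a complete controllable system \eqref{eq:system} on a connected manifold of dimension $n$.
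If its drift is not exponential, then it is an equivariant cascade with at most $n$ stages, and it has a global strapdown form \eqref{eq:strapdown} with at most $n$ components.
\end{theorem}

\begin{proof}
Since $\calM$ is itself a connected block, there is one of least positive dimension.
By Proposition~\ref{prop:minimal} and Lemma~\ref{lem:stage}, it is the fibre of an equivariant stage $\calM\to\calB$.
By Lemma~\ref{lem:block}, the system on $\calB$ is complete and controllable, with slow drift and smaller dimension.
Repeat until the base is a point, and apply Lemma~\ref{lem:embedding}.
\end{proof}

\begin{remark}
Controllability cannot be dropped, since $\delta$ is constant for any single vector field.
The converse fails without a growth condition.
The system $\dot s=v_1$, $\dot z=a(s)v_2$ on $\R^2$ is a cascade.
Its drift is exponential for $a(s)=\exp s$, and lies strictly between polynomial and exponential growth for $a(s)=\exp\big((1+s^2)^{1/4}\big)$.
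\end{remark}

%===============================================================================
\section{Compact State Spaces}\label{sec:compact}

The cascade of Theorem~\ref{th:structure} depends on a choice of blocks.
On a compact manifold the choice can be removed, because the bounded distribution itself defines a stage.

\subsection{The canonical stage}

\begin{proposition}\label{prop:closed}
If $\calM$ is compact and the drift is slow, then the leaves of $D$ are compact and are the fibres of an equivariant stage.
\end{proposition}

\begin{proof}
Let $F$ be the closure of the leaf through $\xo$.
It is a connected block and a union of leaves.
Let $\fg$ be as in Lemma~\ref{lem:lie}, with simply connected group $\bG$.
Let $\fd\subset\fg$ consist of the fields that are everywhere tangent to $D$.
By the proof of that lemma and density, tangency at $\xo$ suffices.
So $\fd$ spans $D$ on $F$, and the subgroup it generates has the leaves as its orbits.

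The invariant metric on $D$ gives a $\Gamma_F$-invariant norm $\max_F|X|$ on $\fd$, and hence an invariant inner product.
It follows that $\fd=\fk\oplus\fa$, where $\fk=[\fd,\fd]$ is compact semisimple or zero, and $\fa$ is the centre of $\fd$.
Both summands are $\Gamma_F$-invariant.

\emph{Step 1: $\fa$ is central in $\fg$.}
Let $\fb$ be the orthogonal complement in $\fa$ of the $\bG$-fixed vectors.
Take a strapdown form from Theorem~\ref{th:structure}.
We show by induction on $k$ that the flows of $\fb$ preserve $x_k|_F$.
Since $x$ is an embedding, this gives $\fb=0$.

Assume that these flows preserve $x_{<k}|_F$.
By \eqref{eq:triangular}, two points with equal $x_{<k}$ keep their $x_k$-distance under every element of $\Gamma$.
Therefore
\[
q(\xi,X)=|x_k(\ee^X\xi)-x_k(\xi)|^2,\qquad \xi\in F,\ X\in\fb,
\]
satisfies $q(g\xi,\Ad_gX)=q(\xi,X)$ for $g\in\bG$.
The subgroup generated by $\fd$ centralises $\fb$ and has a dense orbit.
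So $q$ is independent of $\xi$, and it is a $\bG$-invariant function on $\fb$.

By the same distance property, the vector group $\fb$ acts by isometries on the bounded set $\{x_k(\ee^X\xo) \;|\; X\in\fb\}$.
This action extends to the affine hull of the set and fixes its circumcentre.
It is thus an orthogonal representation, and
\[
q(X)=\sum_j c_j\big(1-\cos\lambda_j(X)\big)
\]
for finitely many $c_j>0$ and non-zero linear functionals $\lambda_j$ on $\fb$.
The finite set $\{\pm\lambda_j\}$ is determined by $q$, so the connected group $\bG$ fixes each of its elements.
But $\fb$ has no non-zero $\bG$-fixed functional.
Hence $q=0$, which completes the induction.

\emph{Step 2: $\tT F=D|_F$.}
Let $\bK$ be the compact group generated by $\fk$.
By Step 1, $\bK\exp\fa$ preserves an inner product on $\fg$.
It therefore preserves the Riemannian metric induced on $F$ by the surjections $\fg\to\tT_\xi F$.
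The closure of $\exp\fa$ in the compact isometry group of this metric is a torus $\bT$ that commutes with $\bK$.
Let $\ft$ be its Lie algebra.
The compact group $\bK\bT$ has a dense orbit, so it is transitive, and
\[
\tT_\xo F=\fk(\xo)+\ft(\xo).
\]
The torus $\bT$ is the uniform closure of $\exp\fa$, so $\Gamma_F$ normalises it.
Hence $\Gamma_F$ acts on $\ft$ and preserves the lattice $\ker\exp$.
By Lemma~\ref{lem:growth}(i), the positive and negative powers of each element grow at most polynomially, so the action is neutral.
By Lemma~\ref{lem:linear}(ii), the bounded vectors of $\ft$ form the Lie algebra of a closed subtorus.
They include $\fa$, and so they are all of $\ft$.

The vectors of $\fk$ are also bounded, so $\tT_\xo F\subset D_\xo$.
Thus $F$ is a single leaf, and Lemma~\ref{lem:stage} applies with the metric of $D$.
\end{proof}

\subsection{Classification by drift}

Call $U\subset\vecV$ \emph{sufficient} if it spans $\vecV$ and every state can be reached from every other by a $U$-valued input.
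The whole space $\vecV$ is sufficient.
For a control-affine system that is controllable in forward time with controls in $[-1,1]^m$, so is $U=\{1\}\times[-1,1]^m$.

\begin{theorem}\label{th:compact}
Consider a controllable system \eqref{eq:system} on a compact connected manifold of dimension $n$, and let $U$ be sufficient.
The following are equivalent.
\begin{itemize}
\item[(a)] The drift is not exponential.
\item[(b)] Every multiplier of every $U$-valued closed manoeuvre has modulus one.
\item[(c)] The system is an equivariant cascade.
\item[(d)] The system has a strapdown form.
\end{itemize}
Suppose these hold, and let $d\le n-1$ be the depth.
Taking successive quotients by the bounded distribution gives a cascade of exactly $d+1$ stages, all with compact structure group.
No cascade has fewer stages, and
\begin{equation}\label{eq:degree}
cT^d\le\delta(T)\le CT^d\qquad\text{for all }T\ge1 .
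\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{th:structure} and Lemmas~\ref{lem:embedding} and~\ref{lem:growth} give (a)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a).
Lemma~\ref{lem:neutral} gives (a)$\Rightarrow$(b).

Assume (b), and let $\Gamma^+$ be the semigroup of flows of $U$-valued inputs.
By Lemma~\ref{lem:linear}(i), $\Gamma^+\cap\Go$ preserves a flag in $\tT_\xo\calM$ with inner products on its quotients.
Transport these data to $\xi$ by any $\gamma\in\Gamma^+$ with $\gamma\xo=\xi$.
If $\sigma\in\Gamma^+$ returns $\xi$ to $\xo$, then $\sigma\gamma$ preserves the data at $\xo$.
The transported data are thus the pullback under $\sigma$, and do not depend on $\gamma$.

The resulting flag and metrics are invariant under the group generated by $\Gamma^+$.
They are smooth, because (R1) provides chart families in that group.
Preserving them is a linear condition on a vector field, and $U$ spans $\vecV$, so every $f_v$ preserves them.
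Split $\tT\calM$ smoothly as the orthogonal sum of the successive quotients.
In adapted orthonormal frames the linearised system is block triangular, with skew diagonal blocks.
Its components satisfy $\big|\ddt|w_k|\big|\le C|v|\sum_{j>k}|w_j|$.
Hence $\delta(T)\le C(1+T)^{n-1}$, which proves (a).

Now assume the four conditions.
In the flag \eqref{eq:flag}, $D_k/D_{k-1}$ is the set of vectors of $\tT\calM/D_{k-1}$ whose whole $\Gamma$-orbit is bounded.
One inclusion follows from the invariant metric and compactness, and the other from Lemma~\ref{lem:linear}(i).
Let $\pi:\calM\to\calB$ be the stage of Proposition~\ref{prop:closed}.
If $d=0$, then $\calB$ is a point.
Otherwise, $\td\pi$ identifies $\tT\calM/D_1$ equivariantly with the pullback of $\tT\calB$.
By the description just given, the flag of the quotient system is $\td\pi(D_{k+1})$, and its depth is $d-1$.
Induction gives $d+1$ stages with compact fibres.

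The upper bound in \eqref{eq:degree} follows from Lemmas~\ref{lem:embedding} and~\ref{lem:growth}.
For the lower bound, take a basis of $\tT_\xo\calM$ consisting of vectors $(\sigma_*f_u)(\xo)$.
It shows that $\|\td\gamma(\xo)\|\le C\delta(T+C)$ for $\gamma\in\Go\cap\Gamma(T)$.
The finite set in Lemma~\ref{lem:linear}(iii) comes from $\Go\cap\Gamma(\ell)$ for some $\ell$, so $\delta(\ell T+C)\ge cT^d$.
Since $\delta$ is positive and monotone, \eqref{eq:degree} follows.
Finally, a cascade with $r$ stages has $\delta(T)\le C(1+T)^{r-1}$, so $r\ge d+1$.
\end{proof}

In particular, on a compact manifold the drift is bounded exactly when the system fields come from a transitive action of a compact Lie group.
The theorem also restricts the state space.
Homogeneous spaces of compact groups have non-negative Euler characteristic, and the Euler characteristic is multiplicative in bundles.
So on a compact manifold of negative Euler characteristic, every controllable system \eqref{eq:system} has an exponentially unstable closed manoeuvre.

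%===============================================================================
\section{Observer Design}\label{sec:observer}

A complementary filter relies on the integrated velocity over long intervals in order to average out noise in the configuration output.
This section shows that such averaging requires an equivariant cascade, and then gives an observer that achieves it.
Throughout, $\calM$ is compact with a Riemannian distance $\dist$, and inputs are known exactly and satisfy $|v(t)|\le1$.

\subsection{Averaging of output noise}

Let $h:\calM\to\R^p$ be smooth, let $\nu>0$, and let $\beta$ be a standard Brownian motion in $\R^p$.
The measurement is
\begin{equation}\label{eq:measurement}
\td y=h(\xi)\,\td t+\nu\,\td\beta .
\end{equation}

\begin{definition}
An input is \emph{uniformly observable} if there are $\tau,\alpha>0$ such that any two of its trajectories satisfy
\begin{equation}\label{eq:observable}
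\int_s^{s+\tau}|h(\xi)-h(\xi')|^2\,\td t\ge\alpha\dist(\xi(s),\xi'(s))^2\qquad\text{for all }s\ge0 .
\end{equation}
The \emph{minimax error} along an input $v$ is
\[
R(t,v)=\inf_{\hat\xi}\ \sup_{\xi(0)\in\calM}\EE\dist(\hat\xi,\xi(t))^2 ,
\]
where $\hat\xi$ ranges over all measurable $\calM$-valued functions of $y|_{[0,t]}$.
\end{definition}

The lower bound below is a two-point argument, of the kind used by Lalley \cite{Lalley} for chaotic systems.
The upper bound needs control of finite errors, which is supplied by the structure theorem.

\begin{theorem}\label{th:noise}
Consider a controllable system \eqref{eq:system} on a compact connected manifold, with measurement \eqref{eq:measurement} and inputs bounded by one.
Suppose that at least one input is uniformly observable.
\begin{itemize}
\item[(i)] If the system is an equivariant cascade, of depth $d$, then every uniformly observable input satisfies
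\[
R(t,v)\le C\,t^{-1/3^d}\log t\qquad\text{for }t\ge2 .
\]
The constant depends on the input only through $\tau$ and $\alpha$.
\item[(ii)] Otherwise, there is a periodic uniformly observable input with $\inf_{t\ge0}R(t,v)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take a strapdown form with $d+1$ components.
We first show that two trajectories with the same input satisfy
\begin{equation}\label{eq:distal}
\sup_{[0,T]}\dist(\xi,\xi')^2\le C\,T^{-1/3^d}\int_0^T\dist(\xi,\xi')^2\,\td t\qquad\text{for }T\ge1 .
\end{equation}
With $\rho_k$ as in \eqref{eq:triangular}, put $I=\int_0^T\sum_k\rho_k^2\,\td t$ and $s_k=T^{1/3^{k-1}}$.
Every point of $[0,T]$ lies in a subinterval of length $s_k$, and somewhere in that subinterval $\rho_k\le\sqrt{I/s_k}$.
By \eqref{eq:triangular},
\[
\sup\rho_k\le\sqrt{I/s_k}+Cs_k\sum_{j<k}\sup\rho_j .
\]
Since $s_{k-1}=s_k^3$, induction gives $\sup\rho_k\le C\sqrt{I/s_k}$.
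The embedding $x$ is bi-Lipschitz, and \eqref{eq:distal} follows.

We may assume $t\ge2\tau+2$.
For an initial state $\theta$, let $m_\theta\in L^2([0,t],\R^p)$ be its noise-free output.
Let $\Theta\subset\calM$ be a $t^{-d-1}$-net with at most $Ct^{n(d+1)}$ points.
Choose $\hat\theta\in\Theta$ to maximise $\int_0^tm_\theta\cdot\td y-\frac12\|m_\theta\|^2$, and let $\hat\xi$ be the trajectory starting at $\hat\theta$.

Let $\theta_0$ be the true initial state and $\theta_1$ a nearest point of $\Theta$.
Put $a=\|m_{\hat\theta}-m_{\theta_0}\|$ and $b=\|m_{\theta_1}-m_{\theta_0}\|$.
Lemma~\ref{lem:growth}(i) gives $b\le C$.
Comparing the objective at $\hat\theta$ and $\theta_1$ yields
\[
a^2\le b^2+2\nu Z\,(a+b),\qquad
Z=\max_{\theta\in\Theta}\frac{\big|\int_0^t(m_\theta-m_{\theta_1})\cdot\td\beta\big|}{\|m_\theta-m_{\theta_1}\|},
\]
where $0/0$ is read as zero.
Hence $a\le b+2\nu Z$.
As $Z$ is the largest modulus of at most $|\Theta|$ standard Gaussian variables, $\EE a^2\le C\log t$.

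Integrating \eqref{eq:observable} over $s\in[0,t-\tau]$ gives $\int_0^{t-\tau}\dist(\hat\xi,\xi)^2\,\td s\le\tau a^2/\alpha$.
Apply \eqref{eq:distal} with $T=t-\tau$.
Over the remaining time $\tau$ the distance grows by at most a constant factor, which proves (i).

(ii) By Theorem~\ref{th:compact}, some closed manoeuvre has a multiplier off the unit circle.
After reversing it if necessary and rescaling time, it is bounded by one and its flow $\gamma$ has a multiplier of modulus greater than one.
Precede it by the segment on $[0,\tau]$ of a uniformly observable input, followed by the reversal of that segment.
The total flow is still $\gamma$.
Let $v$ be the periodic repetition of this input, with period $P$.
Every interval of length $2P$ contains a copy of the observable segment, and distances change by a bounded factor over such an interval.
So $v$ is uniformly observable.

By the strong unstable manifold theorem \cite{Shub}, there are $\zeta\neq\xo$ and $\lambda<1$ with $\dist(\gamma^{-j}\zeta,\xo)\le C\lambda^j$ for all $j\ge0$.
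Given $t$, put $k=\lfloor t/P\rfloor$ and consider the initial states $\xo$ and $\gamma^{-k}\zeta$.
Their trajectories are at least $c$ apart at time $t$, while their noise-free outputs differ by at most $C$ in $L^2[0,t]$.
Both constants are independent of $t$.
By the Cameron--Martin formula, the log-likelihood ratio of the two measurement laws is Gaussian with bounded mean and variance.
The two error probabilities of any test between them therefore sum to at least a fixed $c'>0$.
An estimator defines a test by selecting the nearer of the two states at time $t$.
Hence $R(t,v)\ge c'c^2/8$.
\end{proof}

\subsection{A constant-gain observer}

A strapdown form embeds the system in a homogeneous space of $\mathbf{SE}(N_1)\times\dots\times\mathbf{SE}(N_r)$, with the triangular lift $(\Omega_k,a_k)$.
When the measured output is $h=x$, a linear innovation on that space is enough.
Since $\calM$ is compact, we may take the coefficients in \eqref{eq:strapdown} to have compact support in $x_{<k}$.
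For $0<\varepsilon\le1$, define
\begin{equation}\label{eq:observer}
\td\hat x_k=\big(\Omega_k(\hat x_{<k},v)\hat x_k+a_k(\hat x_{<k},v)\big)\td t+\varepsilon_k(\td y_k-\hat x_k\,\td t),\qquad\varepsilon_k=\varepsilon^{3^{r-k}} .
\end{equation}

\begin{proposition}\label{prop:observer}
Let $\calM$ be compact, let $x$ be a strapdown form, and let $h=x$.
For every input bounded by one and every initial estimate in the ambient space,
\[
\limsup_{t\to\infty}\EE|\hat x(t)-x(t)|^2\le C\nu^2\varepsilon ,
\]
where $C$ depends only on the strapdown form.
In the absence of noise, the error converges to zero exponentially.
\end{proposition}

\begin{proof}
Given the earlier components, each equation in \eqref{eq:observer} is linear with bounded coefficients, so solutions exist for all time.
Let $p_k=\EE|\hat x_k-x_k|^2$.
The term $\Omega_k(\hat x_{<k},v)(\hat x_k-x_k)$ does not change the norm of the error.
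The remaining model mismatch is at most $C|\hat x_{<k}-x_{<k}|$, because $x_k$ is bounded.
It\^o's formula and Young's inequality give
\[
\dot p_k\le-\varepsilon_kp_k+C\varepsilon_k^{-1}\sum_{j<k}p_j+N_k\nu^2\varepsilon_k^2 .
\]
Since $\varepsilon_{k-1}=\varepsilon_k^3$, induction gives $\limsup p_k\le C\nu^2\varepsilon_k$.
For $\nu=0$ the same triangular inequalities give exponential decay.
\end{proof}

%===============================================================================
\section{Conclusion}\label{sec:conclusion}

We have shown that a complete controllable kinematic system whose worst-case drift is not exponential is assembled from rigid motions and compact group actions, in the triangular pattern of inertial navigation.
On a compact state space the system determines a canonical cascade, whose length fixes the degree of the drift.
In the compact setting of Theorem~\ref{th:noise}, the same structure is necessary and sufficient for output noise to be averaged away along all bounded uniformly observable inputs.
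For systems with slow drift, the groups that equivariant observer design requires can therefore be derived from the kinematics.

%===============================================================================
\end{document}
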